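# A Short Proof of the Hybrid Error Bound in Linear MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tan, Fan and Wei (2024) bound the error of RAPPEL, a hybrid reinforcement learning algorithm that explores online and then plans pessimistically on all of its data. Their proof analyzes the two parts of a partition separately, truncates high-variance trajectories, and imports a minimax theorem from offline learning. We replace the partition and truncation arguments by one application of Cauchy–Schwarz and one telescoping sum. We also prove the offline guarantee directly, from a scalar martingale inequality that applies to adaptively collected data. The rates are unchanged, and the planner's burn-in is explicit. Two examples show that the published burn-in must be allowed to depend on the offline and online proportions, and that the paper's companion regret bound fails as stated.

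## 1 Introduction

A reinforcement learning (RL) agent can obtain data in two ways. Online, it chooses its own experiments and pays for each of them. Offline, it is handed a log and is limited by what the log covers. Hybrid RL uses both (Song et al., 2023). Li et al. (2023) showed that the combination can beat either source alone in tabular Markov decision processes (MDPs). Wagenmaker and Pacchiano (2023) and Tan and Xu (2024) gave guarantees for linear MDPs.

Tan, Fan and Wei (2024), henceforth TFW, sharpened these guarantees. Their Theorem 1, the subject of this note, says that RAPPEL is no worse than the minimax offline rate. It also gives two explicit rates, with horizon dependence $H^4$ and $H^3$. Later work treats other algorithms or models (Huang et al., 2025; Zhang and Sinclair, 2026), and we know of no second proof. This leaves a natural question:

*How much of the original machinery does the theorem need?*

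### 1.1 The error bound: two approaches

**The partition approach.** TFW divide the state-action space into a part covered by the log and a part left to exploration, and control a covariance matrix on each. To reach $H^3$, they delete the samples of large variance, bound the resulting loss in the smallest eigenvalue, and tune the deletion threshold.

**The leverage approach.** We use only the rule by which exploration stops: every feature has leverage at most $\tau$. The error is governed by the variance of weighted least squares. By the Gauss–Markov principle, this is at most the variance of ordinary least squares, in which no sample has a coefficient larger than $\tau$. The partition enters only when a value is substituted for $\tau$.

| Step | TFW | This note |
|---|---|---|
| Coverage of each part | Optimal design, projections, matrix Chernoff (their Lemmas 1, 5, 20) | Not used |
| The $H^3$ rate | Truncation (their Lemma 17) | Cauchy–Schwarz (Lemma 1) |
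| Total variance | Cited | Telescoping (Lemma 2) |
| Guarantee for the planner | Cited from Xiong et al. (2023), who assume i.i.d. episodes | Proved for adaptive data (Appendix A.2) |

### 1.2 Our contributions

- Starting from the planner guarantee that TFW cite, we derive both of their rates in half a page (Appendix A.1).
- We then remove that citation (Appendix A.2). The whole proof of Theorem 1 imports only the Azuma–Hoeffding inequality, a tail bound for matrix Rademacher sums, and the volume bound for nets.

**Technical contributions.** The first simplification is the use of Aitken's (1935) comparison of least-squares estimators in place of truncation. The second is to put the error in the estimated weights and the error in the estimated values into one remainder. A single concentration lemma then handles every regression, and the two halves of the data need not be independent.

The other ingredients are known. Comparing with $V^*$ after a crude first estimate is the reference–advantage method of Azar et al. (2017) and Xiong et al. (2023). The covering argument is from Jin et al. (2020), and the pessimism argument is from Jin et al. (2021). Lemma 2 is a form of the law of total variance; see Kim et al. (2023) for a related bound under arbitrary policies. Lemma 3 uses Freedman's (1975) supermartingale and plays the role of the Bernstein inequality of Zhou and Gu (2022).

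## 2 Preliminaries

### 2.1 Episodic MDPs

The MDP has states $\mathcal S$, finitely many actions $\mathcal A$, horizon $H$, kernels $P_h$ and rewards $r_h:\mathcal S\times\mathcal A\to[0,1]$. Write $x=(s,a)$ and $(P_hg)(x)=\int g(x,s')P_h(ds'\mid x)$. The value functions $V^\pi,V^*,Q^*$ and the optimal policy $\pi^*$ are as usual.

The data consist of $N_{\rm off}$ episodes from a behavior policy, followed by $N_{\rm on}$ adaptively chosen episodes. Put $N=N_{\rm off}+N_{\rm on}$, $\alpha_{\rm off}=N_{\rm off}/N$ and $\alpha_{\rm on}=N_{\rm on}/N$. Episode $i$ visits $x_{ih}=(s_{ih},a_{ih})$ at step $h$.

Fix $\delta\in(0,1)$ and a logarithmic factor $\iota\ge\log(3dHN/\delta)$, where $d$ is the feature dimension below. The symbol $\lesssim$ hides constants, while $\tilde O$ and $\tilde\Omega$ also hide logarithms.

### 2.2 Linear structure

**Assumption 1** (Jin et al., 2020). There is a known map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ with $\|\phi\|\le1$ such that $r_h=\phi^\top\theta_h$ and $P_hf=\phi^\top\mu_h(f)$ for every bounded $f:\mathcal S\to\mathbb R$. Here $\|\theta_h\|\le\sqrt d$ and $\|\mu_h(f)\|\le\sqrt d\,\|f\|_\infty$.

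**Further notation.** Let $\phi_{ih}=\phi(x_{ih})$ and $\lambda=H^{-2}$. For $I\subseteq[N]$, a weight function $w(x)\in[H^{-2},1]$ and a target $y(x,s')$, define

$$G_h(I,w)=\lambda I_d+\sum_{i\in I}w(x_{ih})\phi_{ih}\phi_{ih}^\top,$$

$$\mathrm{Fit}_h(I,w;y)=\phi^\top G_h(I,w)^{-1}\sum_{i\in I}w(x_{ih})\,\phi_{ih}\,y(x_{ih},s_{i,h+1}).$$

Let $v_h(x)$ be the variance of $V^*_{h+1}$ under $P_h(\cdot\mid x)$. Set

$$\sigma_h^2=\max\{1,v_h\},\qquad w_h^*=\sigma_h^{-2},\qquad \Lambda_h=G_h([N],1),\qquad \Sigma_h^*=G_h([N],w_h^*).$$

The matrices $\Lambda_{{\rm off},h}$ and $\Sigma^*_{{\rm off},h}$ use the offline episodes only. In TFW's notation, $\Sigma_h^*=\Sigma^*_{{\rm off},h}+\Sigma^*_{{\rm on},h}$.

### 2.3 Covering the state-action space

Let $\mathcal X_{\rm off},\mathcal X_{\rm on}$ partition $[H]\times\mathcal S\times\mathcal A$. Following Tan and Xu (2024), let $d_{\rm on}$ be the dimension of the span of $\phi(\mathcal X_{\rm on})$. Let $1/c_{\rm off}$ be the smallest eigenvalue, over all steps, of the behavior policy's matrix $\mathbb E[\phi\phi^\top]$ compressed to the span of $\phi(\mathcal X_{\rm off})$. Put

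$$\gamma=\max\{d_{\rm on}/N_{\rm on},\ c_{\rm off}/N_{\rm off}\}.$$

Since $\|\phi\|\le1$, at least one of $d_{\rm on},c_{\rm off}$ is at least $1$. Hence $N\gamma\ge1$, which is the only property of the partition that we use.

## 3 Algorithm and main results

### 3.1 Pessimistic planning after exploration

**Algorithm 1** (RAPPEL; steps 2–5 are LinPEVI-ADV+ of Xiong et al., 2023). Let $\mathrm{PEVI}(I,w,b)$ denote the backward recursion with $V_{H+1}=0$,

$$Q_h=\Big[\mathrm{Fit}_h(I,w_h;r_h+V_{h+1})-b\|\phi\|_{G_h(I,w_h)^{-1}}\Big]_{[0,H-h+1]},\qquad V_h=\max_aQ_h(\cdot,a),$$

where brackets denote clipping.

1. Explore until
$$\sup_{h,x}\|\phi(x)\|^2_{\Lambda_h^{-1}}\le\tau.\tag{C}$$
2. Split the episodes into $D$ and $D'$. TFW leave the split unspecified; we use independent fair coins.
3. Compute $V'=\mathrm{PEVI}(D',1,\beta')$.
4. Set
$$\hat\sigma_h^2=\max\Big\{1,\ \big[\mathrm{Fit}_h(D',1;(V'_{h+1})^2)\big]_{[0,H^2]}-\big[\mathrm{Fit}_h(D',1;V'_{h+1})\big]^2_{[0,H]}-\zeta\Big\}.$$
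5. With $\hat w_h=\hat\sigma_h^{-2}$, compute $(\hat Q,\hat V)=\mathrm{PEVI}(D,\hat w,\beta)$ and return the greedy policy $\hat\pi$.

Here $\beta=C_1\sqrt{d\iota}$ for a large absolute constant $C_1$. We allow any $0\le\beta'\le C_0dH\sqrt\iota$ and $0\le\zeta\le C_0dH^3\sqrt{\tau\iota}$, with $C_0$ fixed. This includes the published choices, with $1/\tau$ as the coverage level that is written $N\kappa$ there.

**Theorem 1** (Error bound for RAPPEL). *There is a constant $c=c(C_0,C_1)>0$ for which the following holds. Suppose that*

$$\tau\le c/(d^3H^6\iota).\tag{B}$$

*For any exploration rule, with probability at least $1-\delta$, if (C) holds then for every $s$,*

$$V_1^*(s)-V_1^{\hat\pi}(s)\lesssim\sqrt{d\iota}\sum_{h=1}^H\mathbb E_{\pi^*}\|\phi(x_h)\|_{\Sigma_h^{*-1}}\le\sqrt{d\iota}\sum_{h=1}^H\mathbb E_{\pi^*}\|\phi(x_h)\|_{\Sigma_{{\rm off},h}^{*-1}},\tag{1}$$

*where the expectations start from $s_1=s$. On the same event, for every partition with $\tau\le\tilde O(\gamma)$,*

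$$V_1^*(s)-V_1^{\hat\pi}(s)\le\tilde O\left(\min\left\{\sqrt{\frac{c_{\rm off}dH^4}{N_{\rm off}}}+\sqrt{\frac{d_{\rm on}dH^4}{N_{\rm on}}},\ \sqrt{\frac{c_{\rm off}^2dH^3}{N_{\rm off}\alpha_{\rm off}}}+\sqrt{\frac{d_{\rm on}^2dH^3}{N_{\rm on}\alpha_{\rm on}}}\right\}\right).\tag{2}$$

These are the two conclusions of TFW's Theorem 1. Condition (C) is the exit condition of their exploration step, which they implement with OPTCOV (Wagenmaker and Jamieson, 2022). If exploration stops early, a union bound over the possible sample sizes at most doubles $\iota$.

**The burn-in.** When $\tau\le\tilde O(\gamma)$, condition (B) follows from

$$N\ge\tilde\Omega\big(d^3H^6\max\{d_{\rm on}/\alpha_{\rm on},\ c_{\rm off}/\alpha_{\rm off}\}\big).$$

For fixed proportions, this is an explicit form of TFW's requirement $N\ge\mathrm{poly}(d,H,c_{\rm off},\log(1/\delta))$. Their printed threshold does not grow as $\alpha_{\rm on}\to0$. It has to grow: otherwise (1) is false (Appendix C.1). The theorem of Xiong et al. that they invoke has a corresponding hypothesis, $N\kappa\ge\tilde\Omega(d^2H^6)$.

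**The exploration budget.** TFW's burn-in also contains a term $N^*(\tau)$, whose role is to let step 1 finish within the budget. Define $N^*(\tau)$ as the least $n$ for which some mixture of policies, with second moments $M_h=\mathbb E[\phi(x_h)\phi(x_h)^\top]$, satisfies (C) with $\Lambda_{{\rm off},h}+nM_h$ in place of $\Lambda_h$.

TFW take OPTCOV's episode count from Wagenmaker and Pacchiano (2023). Any such count can be combined with Theorem 1. For completeness, Appendix B proves one for a simple variant of OPTCOV.

**Proposition 2.** *If $N_{\rm on}\ge\max\{2N^*(\tau/2),\ \mathrm{poly}(d,H,\iota,\tau N_{\rm on})\}$, an explicit exploration rule achieves (C) within $N_{\rm on}$ episodes with probability at least $1-\delta$.*

When $\tau\le\tilde O(\gamma)$, we have $\tau N_{\rm on}\le\tilde O(d_{\rm on}+c_{\rm off}/\alpha_{\rm off})$, so this burn-in is again polynomial.

**Proof sketch.** Under (C), a crude bound shows that $\hat V$ and $\hat\sigma^2$ are within $O(d^{-1/2})$ of $V^*$ and $\sigma^2$. That factor pays for the union bound over the estimates, and pessimism gives (1). Cauchy–Schwarz gives $\|\phi\|^2_{\Sigma_h^{*-1}}\le\tau+\tau^2\sum_iv_h(x_{ih})$. The variances add up to $O(H^2)$ per episode, and (2) follows.

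### 3.2 The regret bound

TFW's Theorem 2 concerns a different algorithm, HYRULE, which replays the log through the updates of LSVI-UCB++ (He et al., 2023) before going online. That theorem is false as stated. Its proof applies to offline episodes a bound on estimated variances that He et al. prove for their algorithm's own trajectories. Appendix C.2 gives an MDP on which the regret exceeds the claimed bound by a factor $\tilde\Omega(\sqrt d)$.

## 4 Discussion, limitations and future work

RAPPEL's guarantee follows from its stopping rule, however the data were gathered. We have not optimized (B), and we make no computational claim for the rule in Proposition 2. We also leave open whether different offline weights would give HYRULE its claimed regret.

## A Proofs for Theorem 1

We allow failure probability $\delta/3$ each for Lemma 2, the split, and the applications of Lemma 3.

### A.1 The explicit rates

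**Lemma 1** (Weighted versus unweighted design). *Under (C), for all $h$ and $x$,*

$$\|\phi(x)\|^2_{\Sigma_h^{*-1}}\le\min\Big\{H^2\tau,\ \tau+\tau^2\sum_iv_h(x_{ih})\Big\}.$$

*Proof.* Drop $h$, write $\sigma_i=\sigma(x_i)$, and put $u=\Lambda^{-1}\phi$ and $z=\Sigma^{*-1}\phi$. By Cauchy–Schwarz,

$$\|\phi\|^2_{\Sigma^{*-1}}=z^\top\Lambda u=\lambda z^\top u+\sum_i\frac{z^\top\phi_i}{\sigma_i}\cdot\sigma_i\,\phi_i^\top u\le\|z\|_{\Sigma^*}\Big(\lambda\|u\|^2+\sum_i\sigma_i^2(\phi_i^\top u)^2\Big)^{1/2}.$$

Since $\|z\|_{\Sigma^*}=\|\phi\|_{\Sigma^{*-1}}$, this gives

$$\|\phi\|^2_{\Sigma^{*-1}}\le\lambda\|u\|^2+\sum_i\sigma_i^2(\phi_i^\top u)^2.$$

By (C), $\lambda\|u\|^2+\sum_i(\phi_i^\top u)^2=\|\phi\|^2_{\Lambda^{-1}}\le\tau$ and $|\phi_i^\top u|\le\tau$. Now use $\sigma_i^2\le H^2$ for the first bound and $\sigma_i^2\le1+v(x_i)$ for the second. ∎

**Lemma 2** (Total variance). *With probability at least $1-\delta/3$, $\sum_{i,h}v_h(x_{ih})\le2NH^2+H^3\iota$.*

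*Proof.* Let $U_h=H-V_h^*\in[0,H]$. Bellman optimality and $r_h\ge0$ give $P_hU_{h+1}(s,a)\ge U_h(s)$ for every action $a$. Thus

$$v_h(s,a)\le P_hU_{h+1}^2(s,a)-U_h^2(s).$$

Telescoping within each episode,

$$\sum_{i,h}v_h(x_{ih})\le NH^2+\sum_{i,h}\big(P_hU_{h+1}^2(x_{ih})-U_{h+1}^2(s_{i,h+1})\big).$$

The last sum has $NH$ martingale differences, each bounded by $H^2$. By Azuma–Hoeffding, it is at most $H^2\sqrt{2NH\iota}\le NH^2+H^3\iota$ with probability at least $1-e^{-\iota}$. ∎

**Proof of (2) from (1).** Let $L=\sum_h\sup_x\|\phi(x)\|_{\Sigma_h^{*-1}}$. By (1), the error is $O(\sqrt{d\iota}\,L)$. The two lemmas and Cauchy–Schwarz over $h$ give

$$L^2\le H^4\tau,\qquad L^2\le H^2\tau+H\tau^2(2NH^2+H^3\iota)\le2H^2\tau+2H^3N\tau^2,$$

where the last step uses (B). Substituting $\tau\le\tilde O(\gamma)$ and using $N\gamma\ge1$ yields $L^2\le\tilde O(\min\{H^4\gamma,\ H^3N\gamma^2\})$. Finally,

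$$N\gamma^2=\max\Big\{\frac{d_{\rm on}^2}{N_{\rm on}\alpha_{\rm on}},\ \frac{c_{\rm off}^2}{N_{\rm off}\alpha_{\rm off}}\Big\},$$

which gives (2). ∎

### A.2 The instance-dependent bound

Say that a deterministic class of functions has *dimension $p$* if, for each $\varepsilon\in(0,1]$, it contains a sup-norm $\varepsilon$-net of log-cardinality $O(p(\iota+\log(1/\varepsilon)))$. Recall that a ball of radius $R$ in a $k$-dimensional normed space has an $\varepsilon$-net of size $(1+2R/\varepsilon)^k$.

**Lemma 3** (Concentration). *Fix $h$ and a set $I\subseteq[N]$ independent of the data. Let $\mathcal G$ be a class of dimension $p\ge d$ whose members satisfy $|g|\le2H$ and $P_hg=0$. Put $S(g)=\sum_{i\in I}\phi_{ih}\,g(x_{ih},s_{i,h+1})$. With probability at least $1-\delta/(12H)$,*

$$\|S(g)\|_{A^{-1}}\lesssim\sqrt{p\iota}$$

*simultaneously for all $g\in\mathcal G$ and all $A\succ0$ such that*

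$$\sum_{i\in I}(P_hg^2)(x_{ih})\,\phi_{ih}\phi_{ih}^\top\preceq A,\qquad \sup_x\|\phi(x)\|^2_{A^{-1}}\le\frac1{4H^2p\iota}.$$

*Proof.* Consider the functions $q=(u^\top\phi)g$ with $g\in\mathcal G$ and $\sup_x|u^\top\phi(x)|\le1/(2H)$. They satisfy $|q|\le1$ and $P_hq=0$, so $P_he^q\le1+P_hq^2\le e^{P_hq^2}$. Hence, for fixed $q$, the variable

$$Z(q)=\sum_{i\in I}\big(q(x_{ih},s_{i,h+1})-(P_hq^2)(x_{ih})\big)$$

satisfies $\mathbb Ee^{Z(q)}\le1$. These functions have a $(1/N)$-net of size $e^{O(p\iota)}$, and moving to the net changes $Z$ by at most $3$. Markov's inequality and a union bound give $\sup_qZ(q)\lesssim p\iota$ with the stated probability.

If $S(g)\ne0$, take $u=\sqrt{p\iota}\,A^{-1}S(g)/\|S(g)\|_{A^{-1}}$. The second condition on $A$ makes $u$ admissible. The first then gives

$$\sqrt{p\iota}\,\|S(g)\|_{A^{-1}}=u^\top S(g)\le u^\top Au+O(p\iota)=O(p\iota).\qquad∎$$

**Proof of (1).** We work on the event (C). In particular, $\|\phi\|^2_{\Sigma_h^{*-1}}\le H^2\tau$.

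*Step 1: both halves retain coverage.* For symmetric $d\times d$ matrices $B_i$ and independent signs $\xi_i$, Tropp (2012, Theorem 4.1) gives

$$\Pr\Big(\big\|\textstyle\sum_i\xi_iB_i\big\|\ge t\Big)\le2d\exp\Big(-t^2\big/\big(2\|\textstyle\sum_iB_i^2\|\big)\Big).$$

Condition on the data, and let the $\xi_i$ be the coins of the split. For $w\in\{1,w_h^*\}$, take $G=G_h([N],w)$ and $B_i=w(x_{ih})G^{-1/2}\phi_{ih}\phi_{ih}^\top G^{-1/2}$. Then $\sum_iB_i\preceq I_d$ and $\|B_i\|\le H^2\tau$, so $\|\sum_iB_i^2\|\le H^2\tau$.

Take $t=1/2$. Outside an event of probability $4dHe^{-1/(8H^2\tau)}\le\delta/3$, for all $h$ and both $I\in\{D,D'\}$,

$$G_h(I,1)\succeq\Lambda_h/4,\qquad G_h(I,w_h^*)\succeq\Sigma_h^*/4.\tag{3}$$

Consequently $\|\phi\|^2_{G_h(I,w)^{-1}}$ is at most $4\tau$ for $w=1$, and at most $4H^2\tau$ for any weight function.

*Step 2: one class contains every regression.* Each fit computed by the algorithm is a linear form in $\phi$ bounded by $NH^4$. By Step 1 and (B), each squared penalty is a quadratic form in $\phi$ with values in $[0,1]$. Let $\ell,\ell'$ range over all such linear forms, $m$ over all such quadratic forms, and $k$ over $\{0,\dots,H\}$. Define

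$$\mathcal V=\Big\{\max_a[\ell-\sqrt m]_{[0,k]}\Big\},\qquad \mathcal W=\Big\{1\big/\max\{1,\ [\ell]_{[0,H^2]}-[\ell']^2_{[0,H]}-\zeta\}\Big\}.$$

Let $\mathcal G$ consist of the functions

$$g_{w,f}(x,s')=w(x)\big(f(s')-P_hf(x)\big),\qquad w\in\mathcal W,\quad f\in\{V,\ V^2/H:V\in\mathcal V\}.$$

Perturbing the forms by $\varepsilon\le1$ in sup norm changes $g_{w,f}$ by $O(H^2\sqrt\varepsilon)$. So $\mathcal G$ has dimension $d^2$, with an absolute implied constant.

For $y=f$ or $y=r_h+f$, Assumption 1 gives $P_hy=\phi^\top\theta$ with $\|\theta\|\le2H\sqrt d$. With $G=G_h(I,w)$, the error of the fit equals $\phi^\top G^{-1}(S(g_{w,f})-\lambda\theta)$. Therefore

$$|\mathrm{Fit}_h(I,w;y)-P_hy|\le\big(\|S(g_{w,f})\|_{G^{-1}}+2\sqrt d\big)\|\phi\|_{G^{-1}}.\tag{4}$$

Below we apply Lemma 3 four times for each $h$. Each time, $p\le d^2$ and $\sup_x\|\phi\|^2_{A^{-1}}\le4dH^2\tau$, so its second condition follows from (B).

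*Step 3: a crude estimate.* Apply Lemma 3 to $\mathcal G$, on $D$ and on $D'$, with $A=H^2G_h(I,w)$. This is allowed because $P_hg_{w,f}^2\le H^2w$. It gives $\|S(g_{w,f})\|_{G^{-1}}\lesssim dH\sqrt\iota$.

Put $\eta=dH\sqrt{\tau\iota}$. The error in (4) is then $O(\eta)$ for unweighted fits and $O(H\eta)$ for weighted fits. The corresponding penalties obey the same bounds. Clipping, maximization and $P_h$ do not increase sup-norm distances, so backward induction gives

$$\|V_h'-V_h^*\|_\infty\lesssim H\eta,\qquad\|\hat V_h-V_h^*\|_\infty\lesssim H^2\eta.$$

The two fits in $\hat\sigma_h^2$ give the variance of $V'_{h+1}$ to within $O(H\eta)$. Replacing $V'_{h+1}$ by $V^*_{h+1}$ changes that variance by at most $4H\|V'_{h+1}-V^*_{h+1}\|_\infty$. Also $\zeta\lesssim H^2\eta$. Since $H^2\eta\le\sqrt{c/d}$ by (B), a small enough $c$ ensures

$$\|\hat V_{h+1}-V^*_{h+1}\|_\infty\le\rho,\qquad\|\hat\sigma_h^2-\sigma_h^2\|_\infty\le\rho,\qquad\text{where }\rho=\frac1{4\sqrt d}.\tag{5}$$

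*Step 4: a sharp estimate.* By (5), $|\hat w_h-w_h^*|=\hat w_hw_h^*|\hat\sigma_h^2-\sigma_h^2|\le\rho w_h^*$. Together with (3), this gives

$$\hat G_h:=G_h(D,\hat w_h)\succeq\Sigma_h^*/8.\tag{6}$$

Let $g^*=g_{w_h^*,V^*_{h+1}}$, which is deterministic, and let $\hat g=g_{\hat w_h,\hat V_{h+1}}\in\mathcal G$. We have $P_h(g^*)^2\le w_h^*$. By the triangle inequality in $L^2(P_h(\cdot\mid x))$,

$$\sqrt{P_h(\hat g-g^*)^2}\le\hat w_h\,\rho+|\hat w_h-w_h^*|\,\sigma_h\le3\rho/\sigma_h,$$

so $P_h(\hat g-g^*)^2\le w_h^*/d$. Apply Lemma 3 on $D$ twice:

- to $\{g^*\}$, with $p=d$ and $A=\Sigma_h^*$;
- to $\mathcal G-g^*$, with $p=d^2$ and $A=\Sigma_h^*/d$.

Both $S(g^*)$ and $S(\hat g-g^*)$ then have $\Sigma_h^{*-1}$-norm $O(\sqrt{d\iota})$, with absolute constants. By (4) and (6), for $C_1$ large enough,

$$\big|\mathrm{Fit}_h(D,\hat w_h;r_h+\hat V_{h+1})-r_h-P_h\hat V_{h+1}\big|\le\Gamma_h:=\beta\|\phi\|_{\hat G_h^{-1}}.$$

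*Step 5: pessimism.* Since $r_h+P_h\hat V_{h+1}\in[0,H-h+1]$, the last display implies

$$0\le r_h+P_h\hat V_{h+1}-\hat Q_h\le2\Gamma_h.$$

The left inequality gives $\hat V_h\le V_h^{\hat\pi}$ by backward induction. At $x=(s,\pi_h^*(s))$, the right inequality gives

$$(V_h^*-\hat V_h)(s)\le2\Gamma_h(x)+P_h(V^*_{h+1}-\hat V_{h+1})(x).$$

Hence $V_1^*-V_1^{\hat\pi}\le2\sum_h\mathbb E_{\pi^*}\Gamma_h(x_h)$. Both inequalities in (1) now follow, from (6) and from $\Sigma_h^*\succeq\Sigma^*_{{\rm off},h}$. This completes the proof of Theorem 1. ∎

## B On the exploration budget

We prove Proposition 2. Like OPTCOV, the rule runs a regret minimizer on rewards that point toward missing coverage. The analysis is Blackwell's (1956); Miryoosefi et al. (2019) also use approachability in RL. We need two published facts.

- For a compact set spanning $\mathbb R^d$, some distribution on it has a second-moment matrix $W$ with $\|\phi\|^2_{W^{-1}}\le d$ on the whole set (Kiefer and Wolfowitz, 1960).
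- With linear transitions and any known rewards in $[0,1]$, LSVI-UCB++ has regret $\tilde O(d\sqrt{H^3m}+d^7H^8)$ over $m$ episodes, with logarithmic dependence on the failure probability (He et al., 2023, Theorem 5.1).

Work in the span of the features, apply the first fact to their closure, and put $\psi=W^{-1/2}\phi$. Let $m=\lfloor\sqrt{N_{\rm on}}\rfloor$ and $n=m^2\ge N^*(\tau/2)$. Among $H$-tuples of symmetric matrices with the Frobenius norm, consider the closed convex set

$$K=\big\{Z:\ \phi(x)\phi(x)^\top\preceq\tfrac\tau2\big(\Lambda_{{\rm off},h}+nW^{1/2}Z_hW^{1/2}\big)\text{ for all }h,x\big\}.$$

By the definition of $N^*$, it contains the mean $Y^*$ of $(\psi(x_h)\psi(x_h)^\top)_h$ under some mixture of policies.

Play $m$ batches of $m$ episodes, the first arbitrarily. Let $Y_j$ be the average of that tuple over batch $j$, and let $\bar Y_j$ be the average of $Y_1,\dots,Y_j$. Let $Z_j$ be the projection of $\bar Y_j$ onto $K$, and put $E_j=Z_j-\bar Y_j$. With $R=d\sqrt H$, we have $\|Y_j\|,\|Y^*\|\le R$ and $\|E_j\|\le2R$.

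In batch $j+1$, run LSVI-UCB++ with rewards $\frac12+\psi^\top E_{j,h}\psi/(4dR)\in[0,1]$. By its regret bound and Azuma–Hoeffding, with probability at least $1-\delta$, for all $j$,

$$\langle E_j,Y^*-Y_{j+1}\rangle\le\varepsilon:=\mathrm{poly}(d,H,\iota)/\sqrt m.$$

The projection property gives $\langle E_j,Z_j-Y^*\rangle\le0$. Therefore

$$(j+1)^2\|E_{j+1}\|^2\le\|jE_j+Z_j-Y_{j+1}\|^2\le j^2\|E_j\|^2+2j\varepsilon+16R^2.$$

Summing gives $\|E_m\|^2\le\varepsilon+16R^2/m$. By the hypothesis on $N_{\rm on}$, this is at most $(\tau n)^{-2}$.

The matrix $A_h=\Lambda_{{\rm off},h}+nW^{1/2}Z_{m,h}W^{1/2}$ dominates $2\phi\phi^\top/\tau$ for every feature. By averaging, it also dominates $2W/\tau$. Thus

$$\Lambda_h\succeq A_h-W/\tau\succeq A_h/2\succeq\phi\phi^\top/\tau$$

for every feature, which is (C). ∎

## C Two examples

Neither example is used in the proofs above.

### C.1 The burn-in must depend on the proportions

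Take two states, *good* and *bad*, equally likely at the start, and two actions, *stay* and *gamble*. Staying has feature $e_1$ in the good state and $e_2$ in the bad state. Gambling has feature $e_3$. The reward is $\phi^\top e_1$.

At step 1, staying leads to the good state with probability $1/2$, and gambling does so with probability $1/4$. At later steps, staying preserves the state and gambling leads to the bad state. Always staying is optimal.

Let $N_{\rm on}=\tau=1$ and $N_{\rm off}=H^k$, for a large constant $k$. The behavior policy gambles with probability $1/N_{\rm off}$ at step 1 and $1/H$ afterwards. If $\mathcal X_{\rm on}$ consists of the gambles, then $d_{\rm on}=1$ and $c_{\rm off}=O(1)$.

As $H\to\infty$, the following event has probability bounded away from zero. The log contains every feature at every step, and $D$ contains exactly one first-step gamble, which reached the good state. On this event the log alone satisfies (C), so TFW's printed burn-in holds.

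The published offset $\zeta$ exceeds $H^2$ here, so all weights equal $1$. Up to an event of vanishing probability, the estimated first-step values are $H-o(H)$ for gambling and $H/2+o(H)$ for staying. The output policy therefore gambles and loses at least $(H-1)/4$. But the right side of (1) is $\tilde O(H^2/\sqrt{N_{\rm off}})=o(1)$.

### C.2 HYRULE does not attain its stated regret

For $N_{\rm on},N_{\rm off}\ge\tilde\Omega(d^{13}H^{14})$, TFW's Theorem 2 asserts regret

$$\tilde O\Big(\sqrt{c_{\rm off}^2dH^3N_{\rm on}^2/N_{\rm off}}+\sqrt{d_{\rm on}dH^3N_{\rm on}}\Big).$$

Take $H=2$, one state, and $d$ actions with $\phi(a)=e_a$, where $d$ is large. HYRULE's parameters are $\lambda=1/4$, $\beta=\tilde\Theta(\sqrt d)$ and $\bar\beta\ge1$. Let $N_{\rm on}=T=d^{14}$ and $N_{\rm off}=d^3T$. The only nonzero reward is $r_1(1)=\Delta:=\frac\beta2\sqrt{d/T}$.

At both steps, the behavior policy plays action $1$ with probability $1/2$ and is otherwise uniform on $\{2,\dots,d-1\}$. If $\mathcal X_{\rm on}$ consists of action $d$, then $d_{\rm on}=1$ and $c_{\rm off}\le2d$. The asserted regret is thus $\tilde O(\sqrt{dT})$.

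HYRULE's covariance matrices are diagonal here, with entries $z=z_h(a)\ge1/4$. It starts from $Q_h=2$, and whenever a determinant has doubled it updates, backward in $h$,

$$Q_h(a)\leftarrow\min\big\{Q_h(a),\ r_h(a)+(1-\tfrac1{4z})V_{h+1}+\beta/\sqrt z\big\}.$$

Each sample, offline or online, adds the weight $1/\max\{\sigma^2,2,64d^6/\sqrt z\}$ to $z$. Its variance estimate satisfies $J-2\le\sigma^2\le J+14$, where $J$ is the term called $D_{t,h}$ by TFW:

$$J=\min\Big\{16d^3\big[(1-\tfrac1{4z})(V_{h+1}-\check V_{h+1})+2\bar\beta/\sqrt z\big],\ 8d^3\Big\}.$$

The pessimistic value $\check V_2$ is always $0$.

*Some suboptimal action keeps a large bonus.* The log never contains action $d$, so $V_2=2$ throughout the replay. Every offline sample at step 1 therefore has $J=8d^3$ and weight at most $1/(6d^3)$. Online weights are at most $1/2$, so $\sum_az_1(a)\le T$ at the end of the run. Hence some $a'\ne1$ has $z_1(a')\le T/(d-1)$ throughout. As $V_2$ never increases and $V_2/(4z)\le1/\sqrt z$,

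$$Q_1(a')\ge\min\big\{2,\ V_2+(\beta-1)\sqrt{(d-1)/T}\big\}.$$

*The optimal action has a small bonus.* Every weight is at least $1/(128d^6)$, and at least $1/(22d^3)$ once $z\ge9d^6$. With high probability the log plays action $1$ at least $N_{\rm off}/4$ times at step 1, so $z_1(1)\ge T/100$ after the replay. No entry doubles without an update. So in every online episode,

$$Q_1(1)\le\Delta+V_2+\beta\sqrt{200/T}.$$

Comparing the two bounds, action $1$ is not played at step 1 whenever $V_2\le1$. If $V_2>1$, the action played at step 2 has $z_2(a)<2\beta^2$. By the lower bound on the weights, this occurs in only $O(d^7\beta^2)=o(T)$ episodes. The regret is therefore at least $\Delta T/2=\frac\beta4\sqrt{dT}$, which exceeds the asserted bound by a factor $\tilde\Omega(\sqrt d)$.
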